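\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Sharp Limits of Robust Blinded Sample Size Re-estimation for Quantile and Rank Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blinded sample size re-estimation sets the size of a trial from pooled pilot outcomes. Xu, Li and Friede (2026) made such procedures resistant to outliers, but their theory gives no guarantee of power. We determine when a guarantee can be added for quantile endpoints. The error distribution ranges over an $\eps$-contamination neighborhood of a smooth distribution, with $\eps$ below the breakdown point of the quantile. Power is required at a small prespecified location shift, and the final test may be any test that asymptotically keeps its level uniformly under equal quantiles. Let $n$ be the sample size needed without contamination. With a balanced pilot, a blinded design whose size concentrates must recruit at least $(1-\eps)^{-2}n$ patients per group asymptotically, even when no contamination is present. This factor is sharp. For a pilot of total size $m=o(n)$, the loss can be avoided if and only if the \emph{difference} between the two pilot group sizes is of larger order than $\sqrt n\log(2+n/m^{3/2})$. We also find the minimax rate for re-estimating the Wilcoxon--Mann--Whitney sample size over a band of densities. It is slower under 1:1 allocation than under any fixed unequal allocation.
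\end{abstract}

\section{Introduction}

An internal pilot study lets a trial correct a poor guess of a nuisance parameter (Stein, 1945; Wittes and Brittain, 1990). In the blinded version, the correction uses the pooled outcomes without treatment labels (Gould and Shih, 1992; Kieser and Friede, 2003). For normal outcomes, Maeda et al.\ (2026) protect the power through a blinded upper confidence limit for the variance. For rank tests, planning formulas were given by Noether (1987) and Happ et al.\ (2019), and Phaibulpanich (2026) bounded the error caused by using the null variance with ordinal outcomes.

Xu, Li and Friede (2026), referred to as XLF below, combine robust $Z$-estimation from blinded data with any asymptotically linear final estimator, including sample quantiles. Their Lemma~1 shows that the final sample size is asymptotically equivalent to a deterministic target, and their Theorem~1 shows that the level is asymptotically preserved. Both hold for every allocation ratio $r:1$ and every polynomial relation between the pilot and trial sizes. The target, however, is defined by the estimating equation and need not deliver the planned power. In their simulations for means, the power of the robust rule falls below $0.5$ under heavy contamination, against a goal of $0.8$.

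We ask how far these two results can be strengthened. Can a blinded design keep its level, keep its power under contamination, and still recruit only the necessary number of patients when the data are clean? For quantiles under a location shift, the answer depends on the allocation. It is no under 1:1 allocation, whatever the pilot size, the estimator and the final test. It is yes under 2:1 allocation, if the pilot size is $o(n)$ and of larger order than $\sqrt n\log n$. Both facts follow from a sharp threshold on the surplus of one pilot group over the other. For the Wilcoxon--Mann--Whitney test, we show that balance slows the minimax rate of re-estimation.

The cause is a cancellation. If $\psi(x-\delta)=-\psi(x)$, adding $\psi$ to the error density leaves an equal mixture of two groups shifted by $\delta$ unchanged. The special role of equal weights is known in semiparametric mixtures, and our estimator uses the alternating inversion series of Bordes et al.\ (2006). Deconvolution with zeros in the characteristic function was studied by Hall and Meister (2007) and Belomestny and Goldenshluger (2021). Those papers concern a fixed mixing law, whereas here the shift shrinks as the trial grows. Requiring a guarantee on a large class and measuring its cost at a smooth member follows Low (1997). To our knowledge, the imbalance threshold, the sharp cost of a balanced pilot and the dependence of the minimax rate on the allocation are new.

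Section~2 gives the framework, the procedure and the theorems. Section~3 evaluates the bounds numerically, and Section~4 discusses their scope. All proofs are in Section~A of the Supplementary Materials.

\section{Blinded sample size re-estimation with guaranteed power}

\subsection{Framework and proposed procedure}

Let $X_1,X_2,\ldots\sim P$ be the treatment outcomes and $Y_1,Y_2,\ldots\sim Q$ the control outcomes, all independent. We use the same symbol for a distribution and its distribution function, and assume that $P$ and $Q$ are continuous. The pilot has $m_1$ treated patients and $n_1$ controls, where $m_1\ge n_1\ge0$. Put
\[
m=m_1+n_1,\quad p=m_1/m,\quad q=n_1/m,\quad b=p-q,\quad G=pP+qQ .
\]
Let $Z_1,\ldots,Z_m$ be the pooled pilot outcomes and $\widehat G$ their empirical distribution.

A \emph{blinded design} is a pair $(N,\phi)$. The final control group size $N\ge\max(n_1,m_1/r)$ is a symmetric function of $Z_1,\ldots,Z_m$. The final treatment group size is $M=rN$, for a fixed positive integer $r$. The test $\phi\in[0,1]$ is any function of the final unblinded data. XLF take $m_1=rn_1$, while we also allow other pilot allocations.

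The target effect is a shift $\delta>0$. Limits are taken along a sequence $\delta\to0$, and $m_1$, $n_1$ and the design may depend on $\delta$. We write $\PP_F$ and $\E_F$ for the alternative $Q=F$, $P=F(\cdot-\delta)$. The endpoint is the $u$-quantile, for a fixed $u\in(0,1)$. Fix $\alpha,\beta\in(0,1/2)$ and put $\zeta=z_{1-\alpha}+z_{1-\beta}$. We use two conditions.
\begin{itemize}
\item[C1] The uncontaminated distribution $F_0$ has a Lipschitz density $f_0$ on $\mathbb R$ that is positive on $\{0<F_0<1\}$.
\item[C2] The contamination proportion satisfies $0<\eps<\min(u,1-u)$.
\end{itemize}
Condition C1 covers the normal, lognormal, inverse Gaussian and Student distributions. Let $\xi=F_0^{-1}(u)$ and $f_*=f_0(\xi)$. The general sample size formula of XLF becomes
\begin{equation}\label{n}
n=\frac{\zeta^2}{\delta^2}\Bigl(1+\frac1r\Bigr)\frac{u(1-u)}{f_*^2}.
\end{equation}
Following Huber (1964), let $\mathcal N_\eps=\{(1-\eps)F_0+\eps H: H\text{ a continuous distribution}\}$. A design is \emph{valid} if
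\[
\limsup\ \sup\{\E_{P,Q}\phi:\ P(x)=Q(x)=u\text{ for some }x\}\le\alpha .
\]
It has \emph{guaranteed power} if
\[
\liminf\ \inf_{F\in\mathcal N_\eps}\E_F\phi\ge1-\beta .
\]
As in the simulations of XLF, the two groups may have different shapes under the null hypothesis. The results are governed by the index
\begin{equation}\label{Gamma}
\Gamma=\frac{A}{\log(2+R)},\qquad A=(m_1-n_1)\delta,\qquad R=\frac1{\delta^2m^{3/2}} .
\end{equation}

\begin{rem}(Recovering one group from blinded data)
Under $\PP_F$, every interval $I$ satisfies $G(I)=pP(I)+qP(I+\delta)$. If $b>0$ and $\rho=q/p$, telescoping gives
\begin{equation}\label{inv}
P(I)=\frac1p\sum_{j\ge0}(-\rho)^jG(I+j\delta).
\end{equation}
We use this identity to bound $D(x)=F(x)-F(x-\delta)=P((x,x+\delta])$ from below at all plausible locations $x$ of the quantile.
\end{rem}

\noindent\textbf{Algorithm 1: Blinded re-estimation from an unbalanced pilot.}

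\smallskip\noindent\textbf{Step 1: Pilot.} Put $K=\lceil\min\{\Gamma^{1/4},(m\delta^2)^{-1/5}\}\rceil$, $L=\max\{1,\lfloor1/(2b)\rfloor\}$ and $\ell=L\delta$. Compute
\[
\mathcal W=\{x:|\widehat G(x)-u|\le K/\sqrt m\}.
\]

\noindent\textbf{Step 2: Estimation.} Let $x'$ be the smallest multiple of $\delta/K$ with $x'\ge x$, and put
\[
I_x=(x',x'+\delta-\delta/K],\qquad
\widehat D(x)=\frac1p\sum_{j\ge0}(-\rho)^j\widehat G(I_x+j\delta).
\]
If some interval of length $\ell$ has $\widehat G$-mass above $K\ell$, call the pilot \emph{clustered} and set $\widehat w=\delta/K$. Otherwise set
\[
\widehat w=\max\Bigl\{\delta/K,\ \inf_{x\in\mathcal W}\widehat D(x)-\delta/K\Bigr\}.
\]

\noindent\textbf{Step 3: Sample size.} Take
\[
N=\max\bigl\{K^4m,\ \lceil\zeta^2(1+1/r)u(1-u)/\widehat w^2\rceil\bigr\}.
\]

\noindent\textbf{Step 4: Test.} Let $\widehat P$ and $\widehat Q$ be the final empirical distribution functions. Put $\sigma_N^2=u(1-u)(1/M+1/N)$ and $\mathcal X=\{x:|\widehat Q(x)-u|\le K/\sqrt N\}$. Reject if
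\[
\inf_{x\in\mathcal X}\{\widehat Q(x)-\widehat P(x)\}>z_{1-\alpha}\sigma_N .
\]

Step 4 compares two proportions at the least favorable cut point in a confidence set, as in Berger and Boos (1994). The algorithm uses neither $F_0$ nor $\eps$.

\subsection{Theoretical results}

The lower bound applies even to designs that know $F_0$, $\eps$ and the true shift.

\begin{theorem}(Lower bound for all blinded designs)\label{t1}
Assume C1, C2 and $\bar\Gamma=\limsup\Gamma<\infty$. Put $a_*=\min\{\eps,(36f_*\bar\Gamma)^{-1/2}\}$, so that $a_*=\eps$ if $\bar\Gamma=0$. If a valid blinded design satisfies $\PP_{F_0}(N\le cn)\to1$ for a constant $c>0$, then
\[
\limsup\ \inf_{F\in\mathcal N_\eps}\E_F\phi\le\Phi\bigl((1-a_*)\sqrt c\,\zeta-z_{1-\alpha}\bigr).
\]
Guaranteed power therefore requires $c\ge(1-a_*)^{-2}$. For a balanced pilot of any size, it requires $c\ge(1-\eps)^{-2}$.
\end{theorem}

\begin{theorem}(Matching designs)\label{t2}
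Assume C1, C2, $m\to\infty$ and $m=o(n)$.
\begin{itemize}
\item[(a)] If $\Gamma\to\infty$, Algorithm 1 is valid, has guaranteed power, and satisfies $\E|N/n-1|\to0$.
\item[(b)] For any pilot allocation, there is a valid blinded design, depending on $F_0$ and $\eps$, with guaranteed power and $\E|N/n-(1-\eps)^{-2}|\to0$.
\end{itemize}
Both expectations are taken under $Q=F_0$ and $P=F_0(\cdot-\theta)$, uniformly in $0\le\theta\le\delta$.
\end{theorem}

\begin{cor}(Sharp threshold)\label{c1}
Assume C1, C2 and $m=o(n)$. A valid blinded design with guaranteed power and $N/n\to1$ in $\PP_{F_0}$-probability exists if and only if
\[
\frac{m_1-n_1}{\sqrt n\,\log(2+n/m^{3/2})}\to\infty .
\]
For $m_1=rn_1$, this never holds if $r=1$. If $r\ge2$, it holds exactly when $n_1/(\sqrt n\log n)\to\infty$.
\end{cor}

\begin{rem}(The loss is due to blinding)
An unblinded reviewer can compute $\widehat w$ from the treated patients alone, which is the case $b=1$. Hence an unblinded balanced pilot with $\sqrt n\log n\ll m\ll n$ incurs no loss, while the same pilot incurs the full factor $(1-\eps)^{-2}$ when blinded.
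\end{rem}

We next consider the Wilcoxon--Mann--Whitney test. Noether's (1987) formula for the control group size is
\[
n_W(F)=\frac{\zeta^2(1+1/r)}{12\,w(F)^2},\qquad w(F)=\PP_F(X_1>Y_1)-\tfrac12 .
\]
Let $\mathcal B_\eps\subset\mathcal N_\eps$ consist of the distributions with a density $f$ such that $|f-f_0|\le\eps f_0$.

\begin{theorem}(Minimax accuracy for the rank test)\label{t3}
Assume C1 and $0<\eps<1$. Suppose that $\lambda=m^2\delta\ge1$ and $m\delta^2\to0$. Then, with the infimum over all blinded rules,
\[
\inf_N\sup_{F\in\mathcal B_\eps}\E_F\Bigl|\frac N{n_W(F)}-1\Bigr|
\asymp m^{-1/2}+\min\{\lambda^{-1/3},(b\lambda)^{-1/2}\}.
\]
\end{theorem}

For a fixed unequal ratio, the rate is $m^{-1/2}+\lambda^{-1/2}$. This is the familiar order for a quadratic functional at resolution $\delta$ (cf.\ Bickel and Ritov, 1988). Under 1:1 allocation the rate is $\lambda^{-1/3}$, which is strictly slower whenever $\lambda\to\infty$. For example, a pilot with $m\asymp\sqrt n$ gives relative error $n^{-1/4}$ under 2:1 allocation and $n^{-1/6}$ under 1:1 allocation.

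\section{Numerical illustration}

The table evaluates the limits in Theorems~\ref{t1} and~\ref{t2} for the median, with $\alpha=0.025$, $\beta=0.2$ and the contamination proportions used by XLF. Trial sizes are totals under $F_0$, relative to the balanced fixed design, for pilots with $\sqrt n\log n\ll m\ll n$. The entries are asymptotic values and not simulation results.

\begin{center}
\begin{tabular}{lccc}
\toprule
$\eps$ & 0.1 & 0.2 & 0.3\\
\midrule
Upper bound on worst-case power, 1:1, $N/n\to1$ & 0.71 & 0.61 & 0.50\\
Trial size for guaranteed power, 1:1 & 1.235 & 1.563 & 2.041\\
Trial size for guaranteed power, 2:1 & 1.125 & 1.125 & 1.125\\
\bottomrule
\end{tabular}
\end{center}

The value $1.125$ is the usual cost $(1+r)^2/(4r)$ of unequal allocation. Thus 2:1 allocation needs fewer patients than 1:1 allocation once $\eps>1-\sqrt{8/9}\approx0.057$. Even this cost can be avoided. A pilot of size $n^{0.8}$ with a surplus of $n^{0.6}$ treated patients satisfies Corollary~\ref{c1}, and the final groups can be exactly equal.

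\section{Conclusions}

For quantile endpoints and pilots of size $o(n)$, Corollary~\ref{c1} says exactly when the conclusions of XLF can be combined with a power guarantee at no first-order cost. The deciding quantity is the surplus of one pilot group over the other. For the rank test, balance changes the minimax rate.

Several restrictions should be kept in mind. The results are asymptotic, and Algorithm~1 has not been tuned for small trials. Power is guaranteed at the planning shift, with the same error distribution in both groups. The least favorable densities oscillate with period about $2\delta$, which Huber's model permits but a smoothness assumption on the contamination would restrict. Theorem~\ref{t1} concerns designs whose size is at most $cn$ with probability tending to one, and tests that remain valid under unequal shapes. It says nothing about means or smooth $M$-estimators. Finally, the reviewer sees only the pooled outcomes. Knowledge of randomization blocks supplies further information, whose value we have not determined.

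\appendix
\section*{Supplementary Materials}
\section{Proofs}

Constants $C,c_0,c_1,\ldots$ are positive, do not depend on $\delta$, $m_1$, $n_1$ or the contamination $H$, and may change between occurrences. Inequalities are asserted for all sufficiently small $\delta$.

\subsection{Auxiliary lemmas}

\begin{lemma}(Fixed group sizes)\label{l1}
The law of the pooled pilot, listed in random order, is within total variation distance $4\TV(P,Q)$ of $G^{\otimes m}$.
\end{lemma}

\noindent\emph{Proof.} Put $\tau=\TV(P,Q)$ and write $P=(1-\tau)S+\tau P'$ and $Q=(1-\tau)S+\tau Q'$ for distributions $S,P',Q'$. In both experiments, mark each position independently with probability $\tau$. Draw unmarked observations from $S$, and marked ones from $P'$ or $Q'$ according to their labels. Given $k$ marked positions, the experiments differ only in whether those $k$ labels are drawn without or with replacement from an urn of $m$ balls of two colors. These two laws are within $4k/m$ of each other (Diaconis and Freedman, 1980, Theorem~4). Averaging over $k$ proves the claim. \qed

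\smallskip
Sharper bounds of this kind are given by Han and Niles-Weed (2024). The next lemma is a standard symmetrization bound.

\begin{lemma}(Maximal inequality)\label{l2}
Let $|g|\le1$ and $v\ge m\int g^2dG$, and put $S(x)=m\int_{(x,\infty)}g\,d(\widehat G-G)$. For $0<t\le4v$,
\[
\PP\bigl(\sup_x|S(x)|\ge t\bigr)\le4\exp\{-t^2/(16v)\}.
\]
\end{lemma}

\noindent\emph{Proof.} List the pilot by group, so that the $Z_i$ are independent, and let $e_i$ be independent random signs. Given the data, the sums $\sum_ie_ig(Z_i)1\{Z_i>x\}$ are partial sums of independent symmetric variables. Symmetrization and L\'evy's inequality give, for $0<s\le1/2$,
\[
\E e^{s\sup|S|}\le2\E e^{2s|\sum e_ig(Z_i)|}\le4\prod_i\E\cosh\{2sg(Z_i)\}\le4e^{4s^2v}.
\]
Here we used $\cosh y\le1+y^2$ for $|y|\le1$. Apply Markov's inequality with $s=t/(8v)$. \qed

\smallskip
The Dvoretzky--Kiefer--Wolfowitz inequality bounds by $2e^{-2t^2}$ the probability that an empirical distribution function based on $k$ observations deviates by more than $t/\sqrt k$ (Massart, 1990). Applied to each pilot group, it gives
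\begin{equation}\label{dkw}
\PP\bigl(\|\widehat G-G\|_\infty>K/(2\sqrt m)\bigr)\le4e^{-K^2/4}.
\end{equation}

\begin{lemma}(The final test)\label{l3}
Assume C1 and C2. Let $K\to\infty$ be integers, let $\widehat w\ge\delta/K$ be any function of the pilot, and use Steps 3 and 4. The resulting design is valid. It has guaranteed power if the event
\begin{equation}\label{cert}
\widehat w=\delta/K\quad\text{or}\quad\widehat w\le\inf_{x\in\mathcal W}D(x)
\end{equation}
has $\PP_F$-probability tending to one, uniformly over $\mathcal N_\eps$.
\end{lemma}

\noindent\emph{Proof.} It suffices to argue along an arbitrary sequence of distributions. Let $\widehat U$ and $\widehat V$ be the final empirical distribution functions of the uniform variables $P(X_i)$ and $Q(Y_j)$. Almost surely, $\widehat P=\widehat U\circ P$ and $\widehat Q=\widehat V\circ Q$. Put
\[
B_1(t)=\sqrt M\{\widehat U(t)-t\},\qquad B_2(t)=\sqrt N\{\widehat V(t)-t\}.
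\]
Since $N\ge K^4m$, the pilot contributes $O_p(K^{-2})$ to each process in supremum norm. Given the pilot, $N$ is fixed and the later observations are independent. By Donsker's theorem, $(B_1,B_2)$ converges weakly to two independent Brownian bridges. In particular,
\[
T=\{\widehat V(u)-\widehat U(u)\}/\sigma_N\xrightarrow{d}\mathcal N(0,1).
\]
If $P(x_0)=Q(x_0)=u$, then $x_0\in\mathcal X$ with probability tending to one. On that event, rejection implies $T>z_{1-\alpha}$. This proves validity.

Now work under $\PP_F$ and put $w_N=\zeta\sigma_N$. Then $w_N\le\widehat w$ and $w_N\le C/(K^2\sqrt m)$. With probability tending to one, \eqref{cert} holds, $\|\widehat G-G\|_\infty\le K/(2\sqrt m)$ and $\|B_2\|_\infty\le K$. On this event, every $x\in\mathcal X$ satisfies
\[
|F(x)-u|\le2K/\sqrt N\le2/(K\sqrt m).
\]
We claim that it also satisfies $D(x)\ge w_N$.

First, $F_0(x)$ lies within $o(1)$ of the interval $[(u-\eps)/(1-\eps),u/(1-\eps)]\subset(0,1)$. By C1, $D(x)\ge c_0\delta\ge\delta/K$, which settles the case $\widehat w=\delta/K$. In the other case, suppose that $D(x)<w_N$. Since $G(x)=F(x)-pD(x)$, we get $|G(x)-u|\le K/(2\sqrt m)$ and hence $x\in\mathcal W$. Then \eqref{cert} gives $D(x)\ge\widehat w\ge w_N$, a contradiction.

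With $t=F(x)$, monotonicity now yields
\[
\widehat Q(x)-\widehat P(x)\ge\widehat V(t)-\widehat U(t-w_N)
=w_N+\frac{B_2(t)}{\sqrt N}-\frac{B_1(t-w_N)}{\sqrt M}.
\]
By asymptotic equicontinuity, the right side is $\sigma_N\{\zeta+T+o_p(1)\}$, uniformly over $x\in\mathcal X$. The power is therefore at least $\Phi(\zeta-z_{1-\alpha})-o(1)=1-\beta-o(1)$. \qed

\subsection{Proof of Theorem 1}

Since $m\le(r+1)N$, the hypothesis implies $m\delta^2=O(1)$. Passing to subsequences, we may assume that either $A$ is bounded or $A\to\infty$. In the second case $R\to\infty$, because $\Gamma$ is bounded. Fix $0<a<a_*$. Fix $h>0$ so small that $f_0>f_*\max(a/\eps,1/2)$ on $[\xi-4h,\xi+4h]$.

\smallskip\noindent\emph{Step 1: A perturbation that nearly cancels.}
In this proof, put $L=2\lceil\min(1/b,h/\delta)\rceil$, with $1/0=\infty$. Let $\chi_j=(1-|j|/L)_+$, and let $\psi$ equal $-(-1)^j\chi_j$ on $(j\delta,(j+1)\delta]$. Since $L$ is even, $\int\psi=0$. Moreover, $\|\psi\|_1=L\delta$, and the primitive of $\psi$ is bounded by $\delta$.

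The function $v=p\psi(\cdot-\delta)+q\psi$ is supported on $2L$ consecutive strips. On strip $j$ it equals $(-1)^j\{b\chi_{j-1}+q(\chi_{j-1}-\chi_j)\}$. Since $Lb\le4$ and $1/L\le(b+\delta/h)/2$,
\begin{equation}\label{v}
m\int v^2\le2mL\delta(b+1/L)^2\le18(A+m\delta^2/h).
\end{equation}

Take $J=1$ if $A$ is bounded and $J=\lceil R\rceil$ otherwise. For $1\le k\le J$, put $x_k=\xi+2(k-1)L\delta$. In the first case $x_1=\xi$. In the second case
\[
0\le x_k-\xi\le8R\delta/b=8/(A\sqrt m).
\]
Let $F_k$ have density $f_0+af_*\psi(\cdot-x_k)$. By the choice of $h$, this density is at least $(1-\eps')f_0$ for a fixed $\eps'<\eps$.

\smallskip\noindent\emph{Step 2: The blinded pilot does not detect it.}
We average over the location $k$, as is usual in signal detection (e.g., D\"umbgen and Spokoiny, 2001). Let $G_k=pF_k(\cdot-\delta)+qF_k$ for $0\le k\le J$. The differences $G_k-G_0$ have densities $af_*v(\cdot-x_k)$. These have mean zero and disjoint supports, on which the density of $G_0$ is at least $f_*/2$. By \eqref{v},
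\[
\int\Bigl(\frac1J\sum_{k=1}^J\frac{dG_k^{\otimes m}}{dG_0^{\otimes m}}\Bigr)^2dG_0^{\otimes m}
\le1+\frac1J\exp\{36f_*a^2(A+m\delta^2/h)\}.
\]
The right side is bounded. This is clear if $A$ is bounded. Otherwise it follows from $e^A=(2+R)^\Gamma$, $J\ge R$ and $36f_*a^2\bar\Gamma<1$.

Let $B=\{N>cn\}$. By hypothesis and Lemma~\ref{l1}, $G_0^{\otimes m}(B)\to0$. By the Cauchy--Schwarz inequality, we can choose $k\ge1$, depending on $\delta$, with $G_k^{\otimes m}(B)\to0$. Also,
\[
\TV(F_k,F_k(\cdot-\delta))\le af_*L\delta+o(1)\le2f_*h+o(1).
\]
A second application of Lemma~\ref{l1} gives $\PP_{F_k}(B)\le8f_*h+o(1)$.

\smallskip\noindent\emph{Step 3: Moving the quantile into the central strip.}
For a distribution $S$, let $S^{[y]}$ have density $u/S(y)$ on $(-\infty,y]$ and $(1-u)/\{1-S(y)\}$ on $(y,\infty)$ with respect to $S$. Then $S^{[y]}(y)=u$, and
\[
\int\Bigl(\frac{dS^{[y]}}{dS}\Bigr)^2dS=1+\frac{\{S(y)-u\}^2}{S(y)\{1-S(y)\}}.
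\]
Take $y=x_k+\delta/(r+1)$ and $F=F_k^{[y]}$. We have $|F_k(y)-u|\le C(x_k-\xi+\delta)\to0$, so $F\in\mathcal N_\eps$. Furthermore, $m\{F_k(y)-u\}^2\le C$ with $C$ independent of $h$. The Cauchy--Schwarz inequality for the labeled pilot gives
\begin{equation}\label{B}
\PP_F(B)\le C\,\PP_{F_k}(B)^{1/2}\le C\sqrt h+o(1),
\end{equation}
again with $C$ independent of $h$.

\smallskip\noindent\emph{Step 4: A nearby null hypothesis.}
On $(x_k,x_k+\delta]$, the density of $F$ is $(1-a)f_*+o(1)$. Put $x^*=x_k+\delta$, $P=F(\cdot-\delta)$ and $Q=F$. Then $P(x^*)=u-d_1$ and $Q(x^*)=u+d_2$, where
\[
d_1\sim\frac{(1-a)f_*\delta}{r+1},\qquad d_2\sim rd_1 .
\]
The pair $(P^{[x^*]},Q^{[x^*]})$ belongs to the null hypothesis. Under this pair, $\phi1\{N\le cn\}$ is a test of asymptotic level at most $\alpha$, based on the first $r\lfloor cn\rfloor$ and $\lfloor cn\rfloor$ observations of the two groups.

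The likelihood ratio of $(P,Q)$ to this null pair depends only on the two binomial counts of observations below $x^*$. By the central limit theorem and \eqref{n}, its logarithm converges under the null pair to $\mathcal N(-s^2/2,s^2)$, where
\[
s^2=\lim\frac{cn(rd_1^2+d_2^2)}{u(1-u)}=c(1-a)^2\zeta^2 .
\]
Under $(P,Q)$ the limit is $\mathcal N(s^2/2,s^2)$. The Neyman--Pearson lemma and \eqref{B} give
\[
\limsup\E_F\phi\le\Phi(s-z_{1-\alpha})+C\sqrt h .
\]
Let $h\downarrow0$ and then $a\uparrow a_*$. \qed

\subsection{Proof of Theorem 2}

\emph{Part (a).} We have $K\to\infty$, $K^4m=o(n)$ and $K^4\le C\Gamma\le CA\le Cm\delta$. We also have
\begin{equation}\label{log}
m\delta/\log(1/\delta)\to\infty .
\end{equation}
Indeed, this is clear when $m\ge\delta^{-5/4}$. Otherwise $R\ge\delta^{-1/8}$, and $m\delta\ge A\ge\Gamma\log(1/\delta)/8$.

By \eqref{dkw}, outside an event of probability $o(K^{-2})$, the set $\mathcal W$ lies in the deterministic interval
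\[
\mathcal W'=\{x:|G(x)-u|\le2K/\sqrt m\}.
\]
As in Lemma~\ref{l3}, C1 and C2 imply that $G$ dominates $c_0$ times Lebesgue measure on $\mathcal W'$. Hence $\mathcal W'$ has length at most $CK/\sqrt m$.

\smallskip\noindent\emph{Step 1: Concentration.} Suppose that
\begin{equation}\label{flat}
G(I)\le2K\ell\quad\text{for every interval $I$ of length $\ell$}.
\end{equation}
We show that, uniformly over the distributions under consideration,
\begin{equation}\label{conc}
\PP\Bigl(\sup_{x\in\mathcal W'}|\widehat D(x)-\E\widehat D(x)|>\delta/K\Bigr)=o(K^{-2}).
\end{equation}
Note that $1/(4b)\le L\le1/b$ and $\rho=(1-b)/(1+b)\le e^{-2b}$, so $\rho^{2L}\le e^{-1}$. Also $\rho^{-i}\le4$ for $0\le i<L$. This is trivial if $L=1$. If $L\ge2$, then $b\le1/4$ and $\rho^{-L}\le\exp\{2bL/(1-b)\}\le e^{4/3}$.

Fix a grid point $x$ and put $g=\sum_{j\ge0}(-\rho)^j1_{I_x+j\delta}$. By \eqref{flat},
\[
m\int g^2dG\le\frac{2Km\ell}{1-e^{-1}}\le\frac{4Km\delta}b=:v .
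\]
With $S$ as in Lemma~\ref{l2}, for $0\le i<L$,
\[
|\widehat D(x+i\delta)-\E\widehat D(x+i\delta)|=\frac{|S(x+i\delta)|}{mp\rho^i}\le\frac8m\sup|S| .
\]
Apply Lemma~\ref{l2} with $t=m\delta/(8K)$. The probability that one of these $L$ errors exceeds $\delta/K$ is at most $4\exp(-c_1A/K^3)$.

The grid points $x'$ with $x\in\mathcal W'$ are covered by at most
\[
K\{2+CK/(\ell\sqrt m)\}\le CK^2(1+AR)
\]
such progressions, since $b/(\delta\sqrt m)=AR$. Finally,
\[
A/K^3\ge c_2\{A^{1/4}+\Gamma^{1/4}\log(2+R)\}.
\]
Together with $K^4\le CA$ and $\Gamma\to\infty$, a union bound proves \eqref{conc}.

\smallskip\noindent\emph{Step 2: Level and power.} Under $\PP_F$, \eqref{inv} gives $\E\widehat D(x)=P(I_x)\le D(x)$. If \eqref{flat} holds, \eqref{conc} implies \eqref{cert} with probability tending to one. If \eqref{flat} fails for an interval $I$, then $m\widehat G(I)$ has mean above $2Km\ell$ and variance at most its mean. By Chebyshev's inequality, the pilot is clustered with probability at least $1-2/(Km\ell)\to1$, and then \eqref{cert} holds as well. Lemma~\ref{l3} gives validity and guaranteed power.

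\smallskip\noindent\emph{Step 3: Sample size.} Let $Q=F_0$ and $P=F_0(\cdot-\theta)$ with $0\le\theta\le\delta$. Then $G$ has a bounded Lipschitz density, \eqref{flat} holds, and $\mathcal W'$ shrinks to $\xi$.

Partition the line into cells of length $\ell$. A clustered pilot has at least $k=\lceil Km\ell/2\rceil$ observations in some cell. By \eqref{log} and $m\le\delta^{-2}$, this has probability at most
\[
\sum_{\text{cells }I}\frac{\{mG(I)\}^k}{k!}\le m\Bigl(\frac{2e\|f_0\|_\infty}K\Bigr)^k=o(K^{-2}).
\]
Write $\gamma_j=G(I_x+j\delta)$. Since $p(1+\rho)=1$, summation by parts gives
\[
\E\widehat D(x)=\gamma_0+\sum_{j\ge1}(-\rho)^j(\gamma_j-\gamma_{j-1})=\gamma_0+O(\delta^2/b).
\]
Here $\delta/b=m\delta^2/A\to0$, and $\gamma_0\sim f_*\delta$ uniformly on $\mathcal W'$. Thus $\widehat w\sim f_*\delta$ and $N/n\to1$, uniformly outside an event of probability $o(K^{-2})$. As $N/n\le CK^2$ always, $\E|N/n-1|\to0$.

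\smallskip\noindent\emph{Part (b).} Use Steps 3 and 4 of Algorithm~1 with $K=\lceil\min\{m^{1/4},(m\delta^2)^{-1/5}\}\rceil$ and
\[
\widehat w=\max\Bigl\{\delta/K,\ (1-\eps)\inf_{x\in\mathcal W}\{F_0(x)-F_0(x-\delta)\}\Bigr\}.
\]
Then \eqref{cert} holds for every $F\in\mathcal N_\eps$, so Lemma~\ref{l3} applies. Without contamination, \eqref{dkw} gives $\widehat w\sim(1-\eps)f_*\delta$ outside an event of probability $o(K^{-2})$. The limit of $N/n$ follows as above. \qed

\subsection{Proof of Corollary 1}

Since $n\asymp\delta^{-2}$, the displayed condition is equivalent to $\Gamma\to\infty$, which implies $m\to\infty$. Sufficiency is Theorem~\ref{t2}(a). If $\Gamma$ is bounded along a subsequence, apply Theorem~\ref{t1} there with $1<c<(1-a_*)^{-2}$ to obtain necessity.

For $m_1=rn_1$ with $r\ge2$, we have $A\asymp m\delta$. Then $\Gamma\to\infty$ implies \eqref{log}. The converse follows from $\log(2+R)\le C\log(1/\delta)$. \qed

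\subsection{Proof of Theorem 3}

Put $\tilde b=\max(b,\lambda^{-1/3})\le1$, so that the claimed rate is $m^{-1/2}+(\lambda\tilde b)^{-1/2}$. The assumption $m\delta^2\to0$ gives $1/m\le\lambda^{-2/3}$ and $\delta\lambda^{1/3}\to0$. Define
\[
[f,g]=\frac12\iint1\{|x-y|\le\delta\}f(x)g(y)\,dx\,dy .
\]
Then $w(F)=[f,f]$. On $\mathcal B_\eps$, it lies between $(1-\eps)^2w(F_0)$ and $(1+\eps)^2w(F_0)$, and $w(F_0)\sim\delta\int f_0^2$.

\smallskip\noindent\emph{Upper bound.} Put $\tilde p=(1+\tilde b)/2$, $\tilde q=1-\tilde p$ and $t=\tilde q/\tilde p$. Let
\[
k(x)=\frac{(-t)^j}{2\tilde p}\quad\text{for }j\delta<|x|\le(j+1)\delta,\ j\ge0,
\]
and let $U=\binom m2^{-1}\sum_{i<j}k(Z_i-Z_j)$. Direct summation gives $|k|\le1$, $\|k\|_1=\delta/\tilde b$ and $\|k+k(\cdot-\delta)\|_1\le4\delta$.

Let $a_j=\PP_F(j\delta<Y_1-Y_2\le(j+1)\delta)$. Then $a_j\le C\delta$ and $a_{-1}=a_0=w(F)$. The fraction of pilot pairs from different groups is $\pi=2pqm/(m-1)$, and
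\[
\E_FU=\frac1{\tilde p}\sum_{j\ge0}(-t)^j\Bigl\{(1-\pi)a_j+\frac\pi2(a_{j-1}+a_{j+1})\Bigr\}.
\]
If $\pi$ is replaced by $2\tilde p\tilde q$, the right side equals $a_0$. Indeed, the coefficients of $a_j$ for $j\ge1$ vanish because $\tilde p^2+\tilde q^2=\tilde p\tilde q(t+1/t)$, and that of $a_0$ is one. The case $t=0$ is immediate. Since $|\pi-2\tilde p\tilde q|\le\lambda^{-2/3}+1/m$,
\[
|\E_FU-w(F)|\le C\delta\lambda^{-2/3}/\tilde b\le C\delta(\lambda\tilde b)^{-1/2}.
\]

List the pilot by group and put $g_i(z)=\sum_{j\ne i}\E_Fk(z-Z_j)$. We have
\[
\|pk(\cdot-\delta)+qk\|_1\le q\|k+k(\cdot-\delta)\|_1+b\|k\|_1\le3\delta .
\]
Hence $|g_i|\le\|f\|_\infty(3m\delta+\delta/\tilde b)\le Cm\delta$. Also $\E_Fk(Z_i-Z_j)^2\le C\delta/\tilde b$. Hoeffding's decomposition gives
\[
\operatorname{Var}U\le\binom m2^{-2}\Bigl\{\sum_i\|g_i\|_\infty^2+\sum_{i<j}\E_Fk(Z_i-Z_j)^2\Bigr\}
\le C\delta^2\Bigl(\frac1m+\frac1{\lambda\tilde b}\Bigr).
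\]
Truncate $U$ to the above range for $w(F)$, insert it in Noether's formula and round up. The resulting $N$ exceeds $m$ and satisfies $|N/n_W(F)-1|\le C|U-w(F)|/\delta+C\delta^2$. This proves the upper bound.

\smallskip\noindent\emph{Lower bound.} We use Le Cam's argument. Suppose that a prior on $\mathcal B_\eps$ gives a blinded pilot law within total variation distance $1/2$ of the law under $F_0$. Suppose also that, on its support, $w(F)-w(F_0)$ has constant sign and absolute value at least $\eta\delta$. Comparing $N$ with a threshold between the two ranges of $n_W$ then shows that the minimax risk is at least $c_0\eta$.

For $\eta\asymp m^{-1/2}$, take the single density $f_0(1+c_1g/\sqrt m)$, where $g=f_0-\int f_0^2$ and $c_1$ is small. The $\chi^2$-divergence between the labeled pilots is at most $e^{Cc_1^2}-1$. The separation follows from $[f_0,f_0g]/\delta\to\operatorname{Var}_{F_0}f_0(Y_1)>0$ and $[f_0g,f_0g]=O(\delta)$.

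For $\eta\asymp(\lambda\tilde b)^{-1/2}$, we use a prior with random signs, as is standard for quadratic functionals. It needs a perturbation that changes $w$ but nearly cancels after pooling.

\smallskip\noindent\emph{Step 1: The perturbation.} For a finitely supported sequence $\psi$, put $(T\psi)_j=(\psi_{j-1}+\psi_{j+1})/2$. Identify $\psi$ with the step function that equals $\psi_j$ on $(j\delta/2,(j+1)\delta/2]$. With sequence norms and inner products on the right,
\begin{equation}\label{form}
[\psi,\psi]=\frac{\delta^2}4\sum_j\Bigl(\frac{\psi_j^2}2+\psi_j\psi_{j+1}+\frac{\psi_j\psi_{j+2}}2\Bigr)
=\frac{\delta^2}4\bigl(\langle\psi,T\psi\rangle+\|T\psi\|^2\bigr).
\end{equation}
Let $\chi(x)=x^2(1-x)^2$ on $[0,1]$ and $\chi=0$ elsewhere. For an odd integer $L$, define
\[
\varphi_{2i}=(-1)^i\chi(i/L),\qquad\varphi_{2i+1}=0,\qquad\psi=\varphi-L\,T\varphi .
\]
The sequence $T\varphi$ lives on odd indices, where
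\[
(T\varphi)_{2i+1}=(-1)^i\{\chi(i/L)-\chi((i+1)/L)\}/2 .
\]
The sequence $T^2\varphi$ lives on even indices, and its entries are $O(L^{-2})$ because $\chi'$ is Lipschitz on $\mathbb R$. By parity, as $L\to\infty$,
\[
\langle\psi,T\psi\rangle=-2L\|T\varphi\|^2\to-\frac12\int\chi'^2,\qquad
\|T\psi\|^2=\|T\varphi\|^2+L^2\|T^2\varphi\|^2=O(1/L).
\]
By \eqref{form}, there is a constant $L_0$ such that $[\psi,\psi]\le-c_2\delta^2$ for all odd $L\ge L_0$.

The sequence $\psi$ is bounded and supported on $\{1,\ldots,2L-1\}$. It sums to zero, since the reflection $i\mapsto L-i$ changes the sign of $\varphi_{2i}$ and $T$ preserves sums. Its partial sums are bounded uniformly in $L$, since $\varphi$ and $L\,T\varphi$ alternate in sign with envelopes of bounded variation.

Choose an odd $L$ with $L_0/\tilde b\le L\le(L_0+2)/\tilde b$. The pooled perturbation $v=p\psi(\cdot-\delta)+q\psi$ has entries $v_j=2q(T\psi)_{j-1}+b\psi_{j-2}$. Therefore
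\begin{equation}\label{v2}
\int v^2\le C\delta(1/L+b^2L)\le C\delta\tilde b .
\end{equation}

\smallskip\noindent\emph{Step 2: The prior.} Fix a compact interval on which $f_0$ is positive. Place in it $J\asymp\tilde b/\delta$ translates $\psi^{(1)},\ldots,\psi^{(J)}$ at spacing $(L+1)\delta$. Different translates are orthogonal for $[\cdot,\cdot]$, and their pooled versions $v^{(i)}$ have disjoint supports. For independent random signs $s_i$, let $F_s$ have density
\[
f_s=f_0+a\Psi_s,\qquad\Psi_s=\sum_is_i\psi^{(i)},\qquad a^2=\tau^2(\lambda\tilde b^3)^{-1/2}\le\tau^2 .
\]
For a small constant $\tau>0$, every $F_s$ belongs to $\mathcal B_\eps$.

The primitive of $\Psi_s$ is $O(\delta)$ and has bounded support. Also $f_0(x+\delta)-f_0(x-\delta)=O(\delta)$. Integration by parts gives $[f_0,\Psi_s]=O(\delta^2)$. Hence, for every $s$,
\[
w(F_s)-w(F_0)\le Ca\delta^2-c_3a^2\tilde b\delta\le-c_4\tau^2\delta(\lambda\tilde b)^{-1/2}.
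\]
The last step uses $\delta/(a\tilde b)\le\delta\lambda^{1/3}/\tau\to0$.

\smallskip\noindent\emph{Step 3: The distance.} Let $G_s$ and $G_0$ be the pooled distributions under $F_s$ and $F_0$, and let $g_0$ be the density of $G_0$. By \eqref{v2}, $\kappa_i=a^2\int(v^{(i)})^2/g_0\le Ca^2\delta\tilde b$. With $s'$ an independent copy of $s$,
\[
1+\chi^2\bigl(\E_sG_s^{\otimes m}\,\big\|\,G_0^{\otimes m}\bigr)
=\E\Bigl(1+\sum_is_is_i'\kappa_i\Bigr)^m
\le\exp\Bigl(\frac{m^2}2\sum_i\kappa_i^2\Bigr)\le e^{Ca^4\lambda\tilde b^3}=e^{C\tau^4}.
\]
By Lemma~\ref{l1}, passing to fixed group sizes adds at most $C\tau+o(1)$ to the total variation distance. For small $\tau$, the distance is thus at most $1/2$. This completes the proof. \qed

\section*{References}
\small
\begin{description}
\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49, 615--649.
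\item Berger, R. L. and Boos, D. D. (1994). $P$ values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} 34, 1204--1232.
\item Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8, 745--764.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\item Gould, A. L. and Shih, W. J. (1992). Sample size re-estimation without unblinding for normally distributed outcomes with unknown variance. \emph{Comm. Statist. Theory Methods} 21, 2833--2853.
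\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Ann. Statist.} 35, 1535--1558.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Happ, M., Bathke, A. C. and Brunner, E. (2019). Optimal sample size planning for the Wilcoxon--Mann--Whitney test. \emph{Stat. Med.} 38, 363--375.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Kieser, M. and Friede, T. (2003). Simple procedures for blinded sample size adjustment that do not affect the type I error rate. \emph{Stat. Med.} 22, 3571--3581.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Maeda, H., Xu, L.-H., Hattori, S. and Friede, T. (2026). Blinded sample size re-estimation accounting for uncertainty in small sample mid-trial estimation. arXiv:2602.03218.
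\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Noether, G. E. (1987). Sample size determination for some common nonparametric tests. \emph{J. Amer. Statist. Assoc.} 82, 645--647.
\item Phaibulpanich, A. (2026). How wrong can a rank-based sample-size calculation be? A sharp bound of 16/9 for ordinal outcomes. arXiv:2609.06575.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
\item Wittes, J. and Brittain, E. (1990). The role of internal pilot studies in increasing the efficiency of clinical trials. \emph{Stat. Med.} 9, 65--72.
\item Xu, L.-H., Li, L. and Friede, T. (2026). A unified framework for robust blinded sample size re-estimation based on nuisance parameters. arXiv:2611.10957.
\end{description}

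\end{document}
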